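\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Vh}{\widehat V}
\newcommand{\Qh}{\widehat Q}
\newcommand{\That}{\widehat T}
\newcommand{\eenv}{\varepsilon_{\mathsf{env}}}
\newcommand{\epol}{\varepsilon_{\mathsf{pol}}}
\newcommand{\eeq}{\varepsilon_{\mathsf{eq}}}
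\newcommand{\etot}{\varepsilon_{\mathsf{tot}}}
\newcommand{\Lenv}{L_{\mathsf{env}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of a Corrected Regret Bound for\\
Strategically Robust Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonzales, Horwitz, Mazumdar and Ratliff state a $\sqrt K$ regret bound for \texttt{RQRE-OVI}, an optimistic algorithm for learning risk-sensitive quantal response equilibria in linear Markov games. We show that their theorem is false as stated, so it has no proof at full strength. With entropic risk, tabular features and no approximation error, regret can be linear in the number of episodes $K$. We then give a short, self-contained proof of a corrected theorem for the same algorithm. The correction measures solver error by best-response gaps, asks that the computed backups be close to linear, and charges for the ratio $\kappa$ between worst-case and nominal visitation. Counterexamples show that none of the three changes can be omitted. The corrected bound has the claimed form, with the same additive term and with $\sqrt\kappa$ replacing a Lipschitz constant in the leading term. Its proof uses no covering numbers and no self-normalized concentration. For linear backups, retuning the algorithm makes the leading term logarithmic in $K$ and optimal up to logarithmic factors.
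\end{abstract}

\section{Introduction}

Risk-sensitive quantal response equilibrium (RQRE) describes players who randomize smoothly and guard against bad outcomes \citep{mazumdar}. To learn such equilibria in large state spaces, \citet{ghmr}, henceforth GHMR, combine an RQRE stage solver with the optimistic least-squares value iteration of \citet{jin} and \citet{cisneros}. Their main result, Theorem~2 of that paper, asserts that with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\reg(K)\le \Ot\big(\Lenv B\sqrt{Kd^3H^3}\big)
+KH\big(\eenv+\Lenv(\epol+\eeq)\big).
\end{equation}
Here $H$ is the horizon, $d$ the feature dimension, $B$ a bound on values, and $\Lenv$ the sup-norm Lipschitz constant of the environment risk operator. The three errors come from evaluating the two risk operators and solving the stage games. The notation $\Ot$ hides logarithms of $d,H,K,1/\delta$ and the number of players.

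The argument for \eqref{eq:claim} passes through a covering bound, uniform self-normalized concentration, and a comparison of approximate with exact equilibria. Yet the theorem assumes that the risk estimator is accurate on \emph{every} bounded function, which leaves no noise to average out. This suggests a question:
\begin{quote}
\emph{How much of \eqref{eq:claim} is true, and how little is needed to prove that part?}
\end{quote}

\noindent\textbf{Contributions.} We do not prove \eqref{eq:claim} under its original hypotheses, because it is false under them. We establish the following instead.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item \textbf{A disproof.} The bound fails for one player with entropic risk and all errors zero, however the algorithm is tuned (Proposition~\ref{prop:lock}). It also fails in matching pennies, for an unrelated reason (Proposition~\ref{prop:pennies}).
\item \textbf{A short proof of the corrected bound.} After three changes to the hypotheses, the same algorithm attains the claimed rate and additive term, with leading factor $\sqrt\kappa$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}). One application of Cauchy--Schwarz replaces the covering and self-normalized arguments.
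\item \textbf{Necessity and sharpness.} Each change is needed even if the other two are granted (Section~\ref{sec:necessity}). For linear backups, the best possible leading term is $B\min\{K,\kappa dH\}$ up to logarithmic factors.
\end{itemize}
The ratio $\kappa$ is adapted from \citet{he}. Appendix~\ref{app:related} discusses this and other related work.

\section{Preliminaries}

An episodic Markov game has $n$ players, a state space $\X$, a finite joint action set $\A=\prod_i\A_i$, kernels $P_h(\cdot\mid x,a)$ and rewards $r_{i,h}(x,a)\in[0,1]$ for $h\in[H]$. Each episode starts at $s_0$. A Markov profile $\pi$ assigns a product distribution $\pi_h(x)$ on $\A$ to each stage and state, and $\E^\pi$ denotes expectation over its trajectories. All functions and kernels are assumed measurable.

\subsection{Risk Operators and Bounded Rationality}

For a bounded function $Z$ on $\X$, a product distribution $\sigma$ on $\A$ and a payoff table $q\in\R^{\A}$, put
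\begin{align}
(T_{i,h}Z)(x,a)&=r_{i,h}(x,a)+\inf_{\tilde P\in\Delta(\X)}
\big\{\E_{\tilde P}Z+\varphi_{\mathsf e,i}(\tilde P,P_h(\cdot\mid x,a))\big\},\label{eq:T}\\
G_i(\sigma,q)&=\inf_{\tilde p\in\Delta(\A_{-i})}
\big\{\E_{\sigma_i\otimes\tilde p}\,q+\varphi_{\mathsf p,i}(\tilde p,\sigma_{-i})\big\}
+\nu_i(\sigma_i)/\epsilon_i.\label{eq:G}
\end{align}
The convex penalties $\varphi_{\mathsf e,i}$ and $\varphi_{\mathsf p,i}$ encode environment risk and policy risk. The regularizer $\nu_i$, typically Shannon entropy, and the precision $\epsilon_i>0$ encode bounded rationality. GHMR sometimes write \eqref{eq:G} as a loss. We use the utility convention of their regret, their optimism argument and their entropic value formula.

The maps $Z\mapsto T_{i,h}Z$ and $q\mapsto G_i(\sigma,q)$ are \emph{monotone} and \emph{commute with adding constants}. Their sup-norm Lipschitz constant is therefore exactly one, so $\Lenv=1$ in \eqref{eq:claim}.

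\begin{example}[Entropic and neutral risk]
For $\varphi=\tau^{-1}\mathrm{KL}$, the infimum equals $-\tau^{-1}\log\E e^{-\tau Z}$, and the minimizer has density $e^{-\tau Z}/\E e^{-\tau Z}$ with respect to the nominal law. If $\varphi$ is zero at the nominal law and infinite elsewhere, the infimum is the expectation. We call this case risk-neutral.
\end{example}

\subsection{Values and Equilibria}

Starting from $V^\pi_{i,H+1}=0$, define
\[
Q^\pi_{i,h}=T_{i,h}V^\pi_{i,h+1},\qquad
V^\pi_{i,h}(x)=G_i\big(\pi_h(x),Q^\pi_{i,h}(x,\cdot)\big).
\]
A \emph{stage equilibrium} of tables $(q_1,\dots,q_n)$ is a product distribution $\sigma$ in which each $\sigma_i$ maximizes $G_i((\cdot,\sigma_{-i}),q_i)$. A profile $\pi$ is an \emph{RQRE} if every $\pi_h(x)$ is a stage equilibrium of $(Q^\pi_{i,h}(x,\cdot))_i$.

\section{Regret of Risk-Sensitive QRE Optimistic Value Iteration}

Algorithm~\ref{alg} is the algorithm of GHMR in our notation. It uses features $\phi_h:\X\times\A\to\R^d$ with $\|\phi_h\|_2\le1$, estimates $\That^k_{i,h}$ and $\widehat G_i$ of the two operators, and a stage solver.

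\begin{algorithm}[ht]
\caption{\texttt{RQRE-OVI} \citep{ghmr}, with ridge parameter $\lambda$ and bonus scale $\beta$}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
 \State $\Vh^k_{i,H+1}\gets0$ for all $i$
 \For{$h=H,\dots,1$}
  \State $\Lambda^k_h\gets\lambda I+\sum_{t<k}\phi^t_h(\phi^t_h)^\top$, where $\phi_h^t=\phi_h(x_h^t,a_h^t)$
  \State $z_h^k(x,a)\gets\big(\phi_h(x,a)^\top(\Lambda_h^k)^{-1}\phi_h(x,a)\big)^{1/2}$
  \State $w^k_{i,h}\gets(\Lambda_h^k)^{-1}\sum_{t<k}\phi_h^t\,(\That^k_{i,h}\Vh^k_{i,h+1})(x_h^t,a_h^t)$ for all $i$
  \State $\Qh^k_{i,h}\gets\min\{B,\ \ip{w^k_{i,h}}{\phi_h}+\beta z_h^k\}$ for all $i$
  \State $\pi_h^k(x)\gets$ the solver's output on $(\Qh^k_{i,h}(x,\cdot))_i$
  \State $\Vh^k_{i,h}(x)\gets\widehat G_i(\pi^k_h(x),\Qh^k_{i,h}(x,\cdot))$ for all $i$
 \EndFor
 \State Play $\pi^k$ and record $(x_h^k,a_h^k)_{h\in[H]}$ with the rewards
\EndFor
\end{algorithmic}
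\end{algorithm}

The next two assumptions are those under which \eqref{eq:claim} is asserted.

\begin{assumption}[Linear Markov game]\label{ass:linear}
We have $P_h(x'\mid x,a)=\ip{\phi_h(x,a)}{\mu_h(x')}$ and $r_{i,h}=\ip{\phi_h}{\theta_{i,h}}$, with $\|\mu_h(x')\|_2,\|\theta_{i,h}\|_2\le\sqrt d$. For an RQRE $\pi^\star$, each $Q^{\pi^\star}_{i,h}$ is linear in $\phi_h$.
\end{assumption}

\begin{assumption}[Range and accuracy]\label{ass:acc}
For all indices and arguments:
\begin{enumerate}[label=\alph*.,itemsep=0pt,topsep=2pt]
\item $V^\pi_{i,h}$ and $Q^\pi_{i,h}$ take values in $[0,B]$.\footnote{GHMR list this bound for $V$ and also use it for $Q$ in the proof of their Lemma~2. Their choice $B=\max_iH(1+\log|\A_i|/\epsilon_i)$ bounds both.}
\item $0\le T_{i,h}Z-\That^k_{i,h}Z\le\eenv$ for every bounded $Z$, and $0\le G_i-\widehat G_i\le\epol$.
\item The solver's output $\sigma$ satisfies $|G_i(\sigma,q_i)-G_i(\sigma^\star,q_i)|\le\eeq$, where $\sigma^\star$ is an exact stage equilibrium of its input.
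\end{enumerate}
\end{assumption}

\paragraph{Regret Notion.} Performance is measured by cumulative exploitability,
\[
\reg(K)=\sum_{k=1}^K\max_{i}\sup_{\pi_i'}
\Big(V_{i,1}^{(\pi_i',\pi^k_{-i})}(s_0)-V_{i,1}^{\pi^k}(s_0)\Big).
\]
Each summand lies in $[0,B]$. We write $\etot=\eenv+\epol+\eeq$.

\paragraph{Corrected Hypotheses.} The first condition below replaces Assumption~\ref{ass:acc}c, and an exact solver satisfies both. The other two name quantities that are missing from \eqref{eq:claim}.

\begin{assumption}\label{ass:fix}
For all indices:
\begin{enumerate}[label=\alph*.,itemsep=0pt,topsep=2pt]
\item \textbf{Best-response gap.} The solver's output satisfies $G_i((\sigma_i',\sigma_{-i}),q_i)\le G_i(\sigma,q_i)+\eeq$ for every $\sigma_i'$.
\item \textbf{Distance from linearity.} If $\|Z\|_\infty\le2B$, some $u\in\R^d$ with $\|u\|_2\le W$ satisfies $\|\That^k_{i,h}Z-\ip{u}{\phi_h}\|_\infty\le\zeta$.
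\item \textbf{Visitation ratio.} For each profile $\pi$, the infima defining $Q_{i,h}^\pi$ and $V_{i,h}^\pi$ are attained by kernels $\tilde P_h(\cdot\mid x,a)$ and $\tilde p_h(x)$. Let $\Et_i^\pi$ be expectation over trajectories from $s_0$ with $a_h\sim\pi_{i,h}(x_h)\otimes\tilde p_h(x_h)$ and $x_{h+1}\sim\tilde P_h(\cdot\mid x_h,a_h)$. Then
\[
\Et_i^\pi f(x_h,a_h)\le\kappa\,\E^\pi f(x_h,a_h)\qquad\text{for all }f\ge0.
\]
\end{enumerate}
\end{assumption}

\begin{theorem}[Corrected regret bound]\label{thm:main}
Let Assumptions~\ref{ass:acc}a, \ref{ass:acc}b and~\ref{ass:fix} hold. Run Algorithm~\ref{alg} with any $\lambda>0$ and $\beta\ge\sqrt{\lambda W^2+K\zeta^2}$. For $\delta\in(0,1/2]$, put $\iota=4d\log(1+K/\lambda)+2\log(1/\delta)$. With probability at least $1-\delta$,
\[
\reg(K)\le4\beta H\sqrt{\kappa K\iota}+\kappa BH\iota+KH(\eenv+\epol+\eeq).
\]
\end{theorem}

The proof, in Appendix~\ref{app:proof}, is deterministic apart from one scalar supermartingale. It needs neither uniqueness nor continuity of stage equilibria. Assumption~\ref{ass:linear} serves only to help verify Assumption~\ref{ass:fix}b.

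\subsection{Regret Bounds in terms of Tuning and Risk Preferences}

GHMR take $\beta$ of order $Bd\sqrt H$. Part a below treats that choice, and part b improves on it.

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$:
\begin{enumerate}[label=\alph*.,itemsep=0pt,topsep=2pt]
\item If $\lambda=1$ and $\beta=\Ot(Bd\sqrt H)$, then
$\reg(K)\le\Ot\big(\sqrt\kappa\,B\sqrt{Kd^3H^3}\big)+KH\etot$.
\item If $\zeta=0$, $\beta=B/\sqrt K$ and $\lambda=\beta^2/W^2$, then
$\reg(K)\le B\min\{K,5\kappa H\iota\}+KH\etot$.
In particular, \eqref{eq:claim} holds with $\Lenv=1$ whenever $\kappa\le d^2H^2$, with $W/B$ entering only through a logarithm.
\end{enumerate}
\end{corollary}

\begin{proof}
Substitute in Theorem~\ref{thm:main}, and use $\reg(K)\le KB$, $\kappa\iota\ge1$ and $\min\{s,t\}\le\sqrt{st}$.
\end{proof}

\paragraph{The size of $\kappa$.} Risk-neutral players have $\kappa=1$. If both risks are entropic with parameters at most $\tau$, each minimizer has density at most $e^{\tau B}$, so $\kappa=e^{2\tau BH}$ is valid. Proposition~\ref{prop:lock} shows that a dependence exponential in $\tau H$ is unavoidable.

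\paragraph{The size of $\zeta$.} Suppose the penalties have minimum zero. With one-hot features, any risk measure and any estimator allow $\zeta=0$ and $W=(1+2B+\eenv)\sqrt d$. In a linear game with neutral environment risk and arbitrary policy risk, $T_{i,h}Z=\ip{\phi_h}{\theta_{i,h}+\int Z\,d\mu_h}$. Under the usual normalization $\|\int Z\,d\mu_h\|_2\le\sqrt d\|Z\|_\infty$, this allows $\zeta=\eenv$ and $W=(1+2B)\sqrt d$. Corollary~\ref{cor:rates}a accommodates $\zeta=\Ot(Bd\sqrt{H/K})$. A larger $\zeta$ requires a larger $\beta$, which costs $\Ot(KH\zeta\sqrt{\kappa d})$.

\section{Necessity \& Sharpness of the Corrections}\label{sec:necessity}

Each game in this section satisfies Assumptions~\ref{ass:linear} and~\ref{ass:acc}, and so each refutes \eqref{eq:claim}. All use entropy regularization, neutral policy risk and exact operators, so that $\eenv=\epol=0$. Appendix~\ref{app:lower} contains the two longer proofs.

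\subsection{The Visitation Ratio Cannot Be Dropped}

By a \emph{learner} we mean any procedure that observes its own trajectories and rewards, and evaluates the backups $T_{i,h}$ only at pairs it has visited at stage $h$. This includes Algorithm~\ref{alg} with any $\lambda$ and $\beta$.

\begin{proposition}\label{prop:lock}
Let $\ell$ be a positive integer, $N$ a positive multiple of $16$, and $\kappa\ge2$. Put $H=2\ell+1$, $d=3N$ and $B=13H/12$. Suppose that $\tau\ge4\log(\kappa)/\ell$ and $K\le\kappa N\ell/256$. For every learner there is a one-player game with entropic risk $\tau$, one-hot features and visitation ratio at most $\kappa$ in which
\[
\Pr\big(\reg(K)\ge KB/26\big)\ge1/10.
\]
\end{proposition}

Take $N=16$, $\tau=1$, $\kappa=16K$ and $\ell=\lceil4\log(16K)\rceil$, and use an exact solver. Then $d=48$, both $H$ and $B$ are $O(\log K)$, and all three errors vanish. With $\delta=1/20$, \eqref{eq:claim} promises regret $\Ot(\sqrt K)$, which contradicts the proposition for large $K$.

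Since regret is nondecreasing in $K$, the proposition also matches the leading term of Corollary~\ref{cor:rates}b up to logarithms. At $K\asymp\kappa dH$, the lower bound exceeds $B\sqrt{Kd^3H^3}$ by a factor of order $\sqrt\kappa/(dH)$. Thus the threshold $\kappa\le d^2H^2$ is sharp up to logarithms as well.

\subsection{Accurate Values Do Not Limit Exploitability}

\begin{proposition}\label{prop:pennies}
There are a game with $H=\kappa=1$ and $\zeta=0$, and a solver satisfying Assumption~\ref{ass:acc}c with $\eeq=1/10$, for which Algorithm~\ref{alg} has $\reg(K)\ge2K/5$ for all $K,\lambda,\beta$.
\end{proposition}

\begin{proof}
Take risk-neutral matching pennies with one state, $\epsilon_1=\epsilon_2=10\log2$ and $B=11/10$. The feature is $e_1$ if the actions match and $e_2$ otherwise, and $\theta_{i,1}=e_i$. Every table the algorithm produces depends only on whether the actions match, so the uniform profile is an exact stage equilibrium. On such tables, let the solver return a fixed pure action for player~1 and the uniform distribution for player~2. On other tables, let it be exact.

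A match still has probability $1/2$. The only change in either value is therefore player~1's lost entropy bonus of $1/10$, and Assumption~\ref{ass:acc}c holds. In the true game, player~2 has value $1/2+1/10$ and obtains $1$ by always mismatching.
\end{proof}

Here \eqref{eq:claim} promises $K/10+\Ot(\sqrt K)$. The game does not depend on $K$, so hidden constants that depend on the game would not rescue the claim.

\subsection{Realizability Does Not Replace Linear Backups}

\begin{proposition}\label{prop:nonlinear}
Let $\lambda>0$ and $0<\beta=o(\sqrt K)$. For each $K$ there is a game with $n=H=B=2$ and $d=\kappa=3$ such that Algorithm~\ref{alg}, with an exact solver, has $\reg(K)\ge K/400$ with probability tending to one as $K\to\infty$.
\end{proposition}

\begin{remark}[Lipschitz penalties]
GHMR elsewhere assume Lipschitz penalties, although their regret theorem does not list this. It would not help. On a finite set, replace $\varphi(p)$ by $\inf_{p'}\{\varphi(p')+C\|p-p'\|_1\}$. The new penalty is convex and $C$-Lipschitz, and it defines the same operator on functions bounded by $C$. For large $C$, the three counterexamples are unaffected.
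\end{remark}

\section{Conclusion}

The regret bound stated for \texttt{RQRE-OVI} fails for three independent reasons. Once these are addressed, the claimed rate follows from an elementary argument, which also gives the optimal leading term for linear backups. We have not shown that the factor $\sqrt{\kappa d}$ multiplying $\zeta$ is optimal. Our proof also relies on the original hypothesis that the risk estimates are uniformly accurate. Targets built from a single sampled next state do not generally satisfy it with small $\eenv$, and they need a separate statistical analysis.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Cisneros-Velarde and Koyejo(2023)]{cisneros}
P.~Cisneros-Velarde and S.~Koyejo. Finite-sample guarantees for Nash Q-learning with linear function approximation. \emph{UAI}, 2023.

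\bibitem[Fei et al.(2020)]{fei}
Y.~Fei, Z.~Yang, Y.~Chen, Z.~Wang and Q.~Xie. Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. arXiv:2006.13827, 2020.

\bibitem[Gai and Shi(2026)]{gai}
J.~Gai and L.~Shi. Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125, 2026.

\bibitem[Ghosh et al.(2026)]{ghosh}
D.~Ghosh, G.~K.~Atia and Y.~Wang. Interactive distributionally robust multi-agent learning with general function approximation. arXiv:2609.32048, 2026.

\bibitem[Gonzales et al.(2026)]{ghmr}
J.~Gonzales, M.~Horwitz, E.~Mazumdar and L.~J.~Ratliff. Strategically robust multi-agent reinforcement learning with linear function approximation. arXiv:2603.09208, 2026.

\bibitem[He et al.(2025)]{he}
Y.~He, Z.~Liu, W.~Wang and P.~Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. \emph{ICML}, 2025. arXiv:2511.05396.

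\bibitem[Iwazaki(2025)]{iwazaki}
S.~Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006, 2025.

\bibitem[Jin et al.(2020)]{jin}
C.~Jin, Z.~Yang, Z.~Wang and M.~I.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.

\bibitem[Lattimore et al.(2020)]{lsw}
T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020. arXiv:1911.07676.

\bibitem[Liu et al.(2021)]{liu}
Q.~Liu, T.~Yu, Y.~Bai and C.~Jin. A sharp analysis of model-based reinforcement learning with self-play. \emph{ICML}, 2021.

\bibitem[Lu et al.(2024)]{lu}
M.~Lu, H.~Zhong, T.~Zhang and J.~Blanchet. Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms. arXiv:2404.03578, 2024.

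\bibitem[Mazumdar et al.(2025)]{mazumdar}
E.~Mazumdar, K.~Panaganti and L.~Shi. Tractable multi-agent reinforcement learning through behavioral economics. \emph{ICLR}, 2025.

\bibitem[Pacchiano et al.(2020)]{pacchiano}
A.~Pacchiano, C.~Dann, C.~Gentile and P.~Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.

\bibitem[Zanette et al.(2020)]{zanette}
A.~Zanette, A.~Lazaric, M.~Kochenderfer and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020. arXiv:2003.00153.

\end{thebibliography}

\appendix

\section{Extended Discussion \& Related Work}\label{app:related}

The model, the algorithm and the target bound are due to \citet{ghmr}. We know of no other proof or correction of their theorem. Our contributions are the counterexamples, the corrected statement and its sharpness, and the observation that their accuracy hypothesis makes uniform concentration unnecessary. The individual tools are known.

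\paragraph{Online robust reinforcement learning.} The closest earlier work is \citet{he}. They introduce the supremal visitation ratio for tabular single-agent problems, prove regret bounds of the shape $\kappa+\sqrt{\kappa K}$, and show that dependence on the ratio is unavoidable. Assumption~\ref{ass:fix}c extends their condition to distortions of the opponents' actions. That rarely visited or unreachable states obstruct risk-sensitive and robust learning is also known from \citet{fei} and \citet{lu}. Proposition~\ref{prop:lock} combines this idea with the folklore combination lock, and applies even when backups are exact.

\paragraph{Robust Markov games with function approximation.} \citet{ghosh} assume closure under robust backups and use a robust-to-nominal coverage condition in the linear case. These parallel Assumptions~\ref{ass:fix}b and~\ref{ass:fix}c. \citet{gai} instead allow a generative model or sampling from perturbed kernels. Both papers analyze other algorithms and treat estimation from samples, which the hypotheses here assume away.

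\paragraph{Optimism and ridge regression.} Deterministic bounds of the kind in Lemma~\ref{lem:conf} are standard for misspecified regression \citep{jin,lsw,zanette}. Their use to obtain very small regret from noise-free observations is familiar in bandits \citep{iwazaki}. Lemma~\ref{lem:opt} follows the usual optimism induction \citep{jin,liu,cisneros}. Lemma~\ref{lem:pot} is the elliptical potential lemma \citep{abbasi} for conditional expectations; see \citet{pacchiano} for a similar version. We prove all three below.

\section{Proof of the Regret Bound}\label{app:proof}

\subsection{Proof Roadmap \& Comparison to Prior Art}

We show that $\Vh$ nearly dominates the value of every unilateral deviation. We then show that it exceeds the value of the played profile by at most the bonuses collected along that profile's worst-case trajectory, up to misspecification. A change of measure and a potential argument sum these bonuses.

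Lemma~\ref{lem:conf} does the work of the covering bound and the self-normalized argument in Lemmas~1 and~2 of GHMR. It holds for every data sequence, so the dependence of the regression targets on past data is harmless.

The three parts of Assumption~\ref{ass:fix} correspond to three unsupported steps in their argument. Their Lemma~3 discards the change in a deviation's value when the exact opponents are replaced by the computed ones. Their Lemma~2 assigns a linear parameter to a risk-adjusted backup that need not be linear. Their final recursion passes from a sup-norm Lipschitz bound to an expectation along the played trajectory.

\subsection{Technical Lemmas}

Put $\eta=\etot+\zeta$. In the first two lemmas we fix $i$ and $k$ and omit them from the notation.

\begin{lemma}[Deterministic confidence bound]\label{lem:conf}
If $\|\Vh_{h+1}\|_\infty\le2B$, then at every state and action,
\[
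\min\{B,\ T_h\Vh_{h+1}-\eenv-\zeta\}\ \le\ \Qh_h\ \le\ T_h\Vh_{h+1}+\zeta+2\beta z_h.
\]
\end{lemma}

\begin{proof}
Take $u$ from Assumption~\ref{ass:fix}b for $Z=\Vh_{h+1}$. The regression targets are $\ip{u}{\phi_h^t}+\xi_t$ with $|\xi_t|\le\zeta$. At a given state and action, let $v=\Lambda_h^{-1}\phi_h$, so that $\sum_{t<k}\ip{v}{\phi_h^t}^2+\lambda\|v\|_2^2=z_h^2$. By Cauchy--Schwarz,
\[
|\ip{w_h-u}{\phi_h}|
=\Big|\sum_{t<k}\ip{v}{\phi_h^t}\xi_t-\lambda\ip{v}{u}\Big|
\le z_h\sqrt{K\zeta^2+\lambda W^2}\le\beta z_h.
\]
Hence $\ip{w_h}{\phi_h}+\beta z_h$ lies between $\ip{u}{\phi_h}$ and $\ip{u}{\phi_h}+2\beta z_h$. Finally, $-\eenv-\zeta\le\ip{u}{\phi_h}-T_h\Vh_{h+1}\le\zeta$ by Assumption~\ref{ass:acc}b and the choice of $u$.
\end{proof}

\begin{lemma}[Optimism]\label{lem:opt}
Suppose $H\eta\le B$. For every deviation $\pi'=(\pi_i',\pi_{-i})$ from the played profile $\pi$ and every $h\le H+1$,
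\[
V_h^{\pi'}-(H+1-h)\eta\ \le\ \Vh_h\ \le\ 2B.
\]
In particular, $\|\Vh_h\|_\infty\le2B$.
\end{lemma}

\begin{proof}
The claim holds at $H+1$. Suppose it holds at $h+1$, so that Lemma~\ref{lem:conf} applies at $h$. Since $T_h$ is monotone and commutes with constants, $T_h\Vh_{h+1}\ge Q_h^{\pi'}-(H-h)\eta$. As $Q_h^{\pi'}\le B$, Lemma~\ref{lem:conf} gives
\[
\Qh_h\ge Q_h^{\pi'}-(H-h)\eta-\eenv-\zeta.
\]
Using Assumption~\ref{ass:acc}b, Assumption~\ref{ass:fix}a and this inequality in turn, at each state,
\[
\Vh_h\ge G(\pi_h,\Qh_h)-\epol
\ge G(\pi_h',\Qh_h)-\epol-\eeq
\ge V_h^{\pi'}-(H+1-h)\eta.
\]
Also $\Qh_h\le B\le Q_h^\pi+B$, so $\Vh_h\le G(\pi_h,\Qh_h)\le V_h^\pi+B\le2B$.
\end{proof}

Let $m_h^k=\min\{1,(z_h^k)^2\}$ and $Y_k=\frac1H\sum_h m_h^k(x_h^k,a_h^k)$. Given everything computed before episode $k$ is played, $Y_k$ has conditional mean $\bar Y_k=\frac1H\sum_h\E^{\pi^k}m_h^k(x_h,a_h)$.

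\begin{lemma}[Potential bound]\label{lem:pot}
With probability at least $1-\delta$, $\sum_{k=1}^K\bar Y_k\le\iota$.
\end{lemma}

\begin{proof}
We have $\det\Lambda_h^{k+1}=(1+z_h^k(x_h^k,a_h^k)^2)\det\Lambda_h^k$ and $\Lambda_h^{K+1}\preceq(\lambda+K)I$. Since $\min\{1,t\}\le2\log(1+t)$ for $t\ge0$, telescoping gives $\sum_kY_k\le2d\log(1+K/\lambda)$.

On $[0,1]$ we have $e^{-y}\le1-y/2$, so the conditional mean of $e^{-Y_k}$ is at most $e^{-\bar Y_k/2}$. Therefore $\E\exp\sum_k(\bar Y_k/2-Y_k)\le1$. By Markov's inequality, $\sum_k\bar Y_k\le2\sum_kY_k+2\log(1/\delta)$ with probability at least $1-\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Taking $f=1$ in Assumption~\ref{ass:fix}c shows that $\kappa\ge1$. Also $\iota\ge1$ and $\zeta\sqrt K\le\beta$, so $2KH\zeta\le2\beta H\sqrt{\kappa K\iota}$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
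\reg(K)\le KH(\eta+\zeta)+2\beta H\sqrt{\kappa K\iota}+\kappa BH\iota.
\end{equation}
If $H\eta>B$, this follows from $\reg(K)\le KB$. Otherwise Lemma~\ref{lem:opt} holds, and hence Lemma~\ref{lem:conf} holds at every stage.

\paragraph{Recursion along the worst-case trajectory.} Fix $i,k$, write $\pi=\pi^k$, and let $D_h=\max\{\Vh_h-V_h^\pi,0\}$. The minimizers $\tilde p_h$ and $\tilde P_h$ for the true values of $\pi$ are feasible in \eqref{eq:G} and \eqref{eq:T} for the estimated values. Their penalties cancel in the differences, which gives
\[
\Vh_h-V_h^\pi\le G(\pi_h,\Qh_h)-G(\pi_h,Q_h^\pi)
\le\E_{\pi_{i,h}\otimes\tilde p_h}[\Qh_h-Q_h^\pi],
\qquad
T_h\Vh_{h+1}-Q_h^\pi\le\E_{\tilde P_h}D_{h+1}.
\]
By Lemma~\ref{lem:conf} and $\Qh_h-Q_h^\pi\le B$,
\[
\Qh_h-Q_h^\pi\le\min\{B,2\beta z_h\}+\zeta+\E_{\tilde P_h}D_{h+1}.
\]
The right side is nonnegative, so its mean under $\pi_{i,h}\otimes\tilde p_h$ bounds $D_h$. Since $D_{H+1}=0$, iterating gives
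\[
D_1(s_0)\le H\zeta+\sum_{h=1}^H\Et_i^\pi\min\{B,2\beta z_h(x_h,a_h)\}.
\]

\paragraph{Change of measure.} Considering $z_h\le1$ and $z_h>1$ separately shows that $\min\{B,2\beta z_h\}\le2\beta\sqrt{m_h}+Bm_h$. Assumption~\ref{ass:fix}c gives $\frac1H\sum_h\Et_i^\pi m_h(x_h,a_h)\le\kappa\bar Y_k$. By Lemma~\ref{lem:opt} and Jensen's inequality, every deviation $\pi'$ of player $i$ satisfies
\[
V_1^{\pi'}(s_0)-V_1^\pi(s_0)\le H\eta+D_1(s_0)
\le H(\eta+\zeta)+2\beta H\sqrt{\kappa\bar Y_k}+\kappa BH\bar Y_k.
\]

\paragraph{Sum over episodes.} The last bound depends on neither $i$ nor $\pi'$. Summing it over $k$, and applying Cauchy--Schwarz and Lemma~\ref{lem:pot}, proves \eqref{eq:goal}.
\end{proof}

\section{Proofs for the Counterexamples}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:lock}}

\paragraph{The game.} There are $N$ actions and three states: $s_0$, and absorbing states $\mathsf{good}$ and $\mathsf{bad}$. At stage~1, every action at $s_0$ stays there with probability $1/\kappa$, which we call \emph{entering the lock}, and otherwise moves to $\mathsf{good}$. At each stage $h=2,\dots,\ell+1$, a secret action $a_h^\star$ stays at $s_0$ and all other actions move to $\mathsf{bad}$. During the last $\ell$ stages the state does not change, and the reward is $1$ except at $\mathsf{bad}$. All other rewards are zero.

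Take $\epsilon=12\log N$. The entropy bonuses then total at most $H/12\le\ell/4$, all values lie in $[0,5\ell/4]$, and $B=H(1+\log(N)/\epsilon)$. One-hot features give Assumption~\ref{ass:linear} and $\zeta=0$. The KL penalty forbids changing a deterministic transition, and both outcomes at stage~1 have probability at least $1/\kappa$. So the visitation ratio is at most $\kappa$.

\paragraph{Regret in one episode.} Playing the secret actions has value $\ell$. Let $p_k=\prod_{h=2}^{\ell+1}\pi_h^k(a_h^\star\mid s_0)$ be the probability that $\pi^k$ opens the lock after entering it. At stage~1, the entropic operator satisfies
\[
-\tau^{-1}\log\E e^{-\tau Z}\le Z(s_0)+\tau^{-1}\log\kappa\le Z(s_0)+\ell/4.
\]
Later transitions are deterministic, so $V_1^{\pi^k}(s_0)\le p_k\ell+\ell/4+\ell/4$. Episode $k$ therefore contributes at least $(1/2-p_k)\ell$ to the regret.

\paragraph{The lock is rarely opened.} Draw the secret actions independently and uniformly. Evaluating a backup at a visited pair reveals nothing about them beyond the transition already observed there. We can thus generate the interaction as follows. Draw independent $J_h$ uniformly from $\{0,\dots,N-1\}$, and declare the $(J_h+1)$-th distinct action tried at $(s_0,h)$ to be correct. The law is unchanged, because in both descriptions a new action is correct with probability $1/(N-j)$ after $j$ distinct failures.

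Let $M_k$ count the entries before episode $k$. An episode tries at most one wrong action in the lock, so opening it in episode $k$ requires $\sum_hJ_h\le M_k$. Entry in episode $k$ is independent of the past and of the hidden variables. Hence
\[
\E p_k=\Pr(\text{episode $k$ opens the lock}\mid\text{it enters})
\le\Pr\Big(M_k\ge\frac{N\ell}{32}\Big)+\Pr\Big(\sum_hJ_h<\frac{N\ell}{32}\Big).
\]
The first term is at most $1/8$ by Markov's inequality, since $\E M_k\le K/\kappa\le N\ell/256$. The second event requires more than $\ell/2$ of the $J_h$ to be below $N/16$. The expected number of such indices is $\ell/16$, so this term is also at most $1/8$.

Thus $\E p_k\le1/4$ and $\E\,\reg(K)\ge K\ell/4$. Since $\reg(K)\le5K\ell/4$, it follows that $\Pr(\reg(K)\ge K\ell/8)\ge1/10$. Some fixed choice of secret actions achieves this probability. Finally, $H\le3\ell$ gives $\ell/8\ge B/26$. \qed

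\subsection{Proof of Proposition~\ref{prop:nonlinear}}

\paragraph{The game.} The states are $\mathsf L=s_0$ and $\mathsf R$. Player~1 chooses $p\in\{1/4,1/2,3/4\}$ and player~2 chooses $b\in\{0,1\}$. Their common precision $\epsilon\ge160\log3$ is fixed below.

At stage~1 there is no reward, the feature is $(1-p,p,0)$, and the next state is $\mathsf R$ with probability $p$. At stage~2 the feature is $e_1$ at $\mathsf L$ and $e_{2+b}$ at $\mathsf R$. Player~1 receives $1/2$ at $\mathsf L$ and $b$ at $\mathsf R$, player~2 receives zero, and the game ends at $\mathsf L$. Rewards and transitions are linear, and all values lie in $[0,2]$.

The environment penalty is zero if $\tilde P(\mathsf R)$ lies between $P(\mathsf R)$ and $1-P(\mathsf R)$, and infinite otherwise. So $\kappa=3$ is valid, and
\begin{equation}\label{eq:tent}
(T_{i,1}Z)(p)=\tfrac12\big(Z(\mathsf L)+Z(\mathsf R)\big)
-\big|p-\tfrac12\big|\,\big|Z(\mathsf R)-Z(\mathsf L)\big|.
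\end{equation}
In the RQRE both players are uniform at stage~2, because neither affects their own reward. Each then has equal values at $\mathsf L$ and $\mathsf R$. Their stage-1 action values are constant, hence linear in the features, and Assumption~\ref{ass:linear} holds.

\paragraph{The algorithm's policies.} At each stage the estimated tables depend on only one player's action. In the unique stage equilibrium, that player uses probabilities proportional to $e^{\epsilon\Qh}$ and the other is uniform.

Player~1's stage-1 table is a convex function of $p$ truncated at $B$. Its middle entry is therefore at most the larger of the other two. So $p=1/2$ is always played with probability at most $1/2$.

Player~2's stage-2 table at $\mathsf R$ is $\min\{2,\beta/\sqrt{\lambda+N_b}\}$, where $N_b$ counts earlier visits to $(\mathsf R,b)$. Call an episode \emph{unbalanced} if $N_0+N_1$ is odd and exceeds $2\beta^2$. The two entries then differ. Only finitely many pairs $(N_0,N_1)$ have sum at most $K$, so we can fix $\epsilon$ large enough that, in every unbalanced episode, player~2 puts mass at least $3/4$ on one action at $\mathsf R$.

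\paragraph{Regret.} In an unbalanced episode, player~1's true stage-2 values at $\mathsf L$ and $\mathsf R$ differ by at least $1/4$. By \eqref{eq:tent}, switching to the pure action $p=1/2$ at stage~1 gains at least
\[
\frac12\cdot\frac14\cdot\frac14-\frac{\log3}{\epsilon}\ge\frac1{40}.
\]
Every episode reaches $\mathsf R$ with conditional probability in $[1/4,3/4]$, and so leaves $N_0+N_1$ odd with conditional probability at least $1/4$. By the Azuma--Hoeffding inequality, with probability tending to one, the count is odd at the start of at least $K/5$ episodes and exceeds $K/50$ in every episode after the first $K/10$. For large $K$ we have $K/50>2\beta^2$. At least $K/10$ episodes are then unbalanced, and $\reg(K)\ge K/400$. \qed

\end{document}
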